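# Stability of k-Means Clustering under Changes of Cluster Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability under resampling says little about whether data has clusters: for $k$-means on a finite support, it only records whether the optimum is unique. We study a different test. A clustering is *$\alpha$-stable* if it stays optimal whenever the masses of its clusters are multiplied by factors between $1$ and $\alpha$. For clusters whose masses are within a fixed factor of each other we prove three results, with constants independent of $k$ and of the dimension. First, stability forces concentrated clusters with thin boundaries, and above a threshold of order $k$ one geometric quantity determines the largest possible $\alpha$ up to a constant factor. This holds for every distribution with a finite second moment, and the order of the threshold is optimal. Second, a mixture of $K$ log-concave densities never reaches the threshold with more than $K$ clusters. It reaches it with $K$ clusters if the components are well conditioned, of comparable weight, and a large multiple of $\sqrt K$ standard deviations apart. Third, above the threshold the optimal clustering of a data set can be computed exactly in polynomial time, while for $\alpha=k^{1-\epsilon}$ this is impossible unless NP = RP.

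## 1 Introduction

Someone who has clustered a data set wants to know whether the clusters are really there, and whether their number was chosen well. A popular way to decide is to draw new samples and see whether the clustering survives [22].

Ben-David, von Luxburg and Pál [8] showed that a unique optimum already makes this test succeed on large samples. Ben-David, Pál and Simon [6] completed the picture for $k$-means on finite supports. They treated the optimal clustering as a function of the weights of the points, and proved that resampling detects ties and nothing else. Later work related the rate at which instability vanishes to the density at the cluster boundaries [7], [19]. Still, a clustering can be stable while its boundary runs through a dense region [7].

The weight picture of [6] suggests a remedy. A sample of size $m$ moves the weights by about $m^{-1/2}$, so in the limit it explores only an infinitesimal neighborhood of the data. We move them by a fixed factor instead, and only in the directions given by the clusters themselves. In other words, we ask whether the same groups would be found in a population where they occur in other proportions. The largest factor that a clustering tolerates is its *stability index*. On finite supports, stability in the sense of [6] says exactly that this index exceeds $1$. We show that, for clusters of comparable mass, a large index has the meaning that stability was hoped to have.

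As an illustration, let $k=2$ and let the data be uniform on $[0,1]$. Cutting at $1/2$ is the unique optimum, so resampling declares it stable. Now multiply the mass of the right half by $\alpha$ and move the cut to $1/2+t$, for a small $t>0$. The midpoint of the two centers moves by $(\alpha+1)t/4+O(t^2)$. For $\alpha>3$ it overtakes the cut, so the move lowers the cost, and the index is at most $3$. In contrast, two equally heavy intervals of small length $\ell$ at unit distance have index of order $\ell^{-2}$. Resampling gives both data sets the same limiting verdict, while the index tells them apart.

Other perturbations have been considered. Ackerman et al. [1] classify algorithms by their response to unrestricted weights. Bayati et al. [5] move the points and keep the cluster masses fixed, which is the opposite of what we do. Perturbation resilience [2], [10] distorts the distances, and the condition of [18] compares the optimal costs for $k-1$ and $k$ centers. These last two conditions fail for Gaussian clusters at a fixed separation as the dimension grows. Ours does not.

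Spectral methods recover $k$ balanced clusters of standard deviation $\sigma$ at separation of order $k\sigma$ [4], [16]. Diakonikolas et al. [12] recover most points at separation of order $\sqrt k\sigma$, and the algorithms of [9], [12] also find $k$ under suitable hypotheses. These works assume separation. Here it is a consequence of stability, the recovery is exact, and a hardness result shows that the exponent of $k$ in the stability requirement cannot be lowered.

Section 2 contains the definitions. The results are stated in Section 3, the central one being Theorem 4. Section 4 outlines the proofs, Section 5 gives them, and Section 6 discusses their limits.

## 2 Definitions

Throughout, $k\ge2$ and $P$ is a probability distribution on $\mathbb R^d$ with a finite second moment and more than $k$ support points. A data set is the special case of a finite support. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$.

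A *$k$-clustering* $\mathcal C$ is a measurable partition into clusters $C_1,\dots,C_k$ of masses $W_i=P(C_i)>0$, considered up to null sets. Let $c_i$ be the center of mass of $C_i$, and put
$$\Delta_j=\min_{i\ne j}|c_i-c_j|,\qquad \Delta=\min_j\Delta_j .$$
The clustering is *$b$-balanced* if $W_i\le bW_j$ for all $i,j$. In that case $1/(bk)\le W_i\le b/k$.

For a finite measure $Q$, the *risk* $R(Q,\mathcal C)$ is the $Q$-integral of the squared distance from a point to the $Q$-center of mass of its cluster. A clustering is *optimal* for $Q$ if no partition into at most $k$ parts has smaller risk. The optimal risk equals the minimum of $\int \operatorname{dist}(x,Z)^2\,dQ$ over sets $Z$ of at most $k$ points, and an optimal clustering has $k$ distinct centers. We often use that a set $S$ of mass $\mu$ and center of mass $m$ satisfies
$$\int_S\big(|x-z|^2-|x-z'|^2\big)\,dP=\mu\big(|m-z|^2-|m-z'|^2\big).\tag{1}$$

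**Definition 1 (Stability Index).** *For $a\in[1,\infty)^k$ let $P_a=\sum_i a_iP|_{C_i}$. The clustering $\mathcal C$ is* $\alpha$-stable *if it is optimal for $P_a$ for every $a\in[1,\alpha]^k$. Its* stability index *$s(\mathcal C)$ is the supremum of such $\alpha$, and is $0$ if $\mathcal C$ is not optimal for $P$.*

The centers $c_i$ do not depend on $a$. Hence $\mathcal C$ is $\alpha$-stable if and only if $\sum_ia_i\delta_i(Z)\ge0$ for all $a\in[1,\alpha]^k$ and all sets $Z$ of at most $k$ points, where
$$\delta_i(Z)=\int_{C_i}\big(\operatorname{dist}(x,Z)^2-|x-c_i|^2\big)\,dP .$$

The index involves all competing clusterings. The next quantity involves a single test point.

**Definition 2 (Contrast).** *The* gain *that a point $z$ offers to $C_i$ is*
$$\gamma_i(z)=\int_{C_i}\big(|x-c_i|^2-|x-z|^2\big)_+\,dP .$$
*The* contrast *$\theta(\mathcal C)$ is the largest $\theta\ge0$ such that*
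$$\theta\sum_{i\ne j}\gamma_i(z)\le W_j\min\big(|z-c_j|^2,\Delta_j^2\big)\quad\text{for all } j \text{ and all } z\in\mathbb R^d.\tag{2}$$

For $z$ far from $c_j$, inequality (2) says that a center at $z$ would save little in the other clusters. For $z$ near $c_j$, it says that moving $c_j$ attracts little mass across the boundary of $C_j$.

## 3 Stability under Changes of Proportions

We first relate the index to resampling.

**Observation 3 (Ties).** *If $s(\mathcal C)>1$, then $\mathcal C$ is the unique optimal clustering of $P$. If $P$ has finite support, the converse holds.*

*Proof.* Let $\mathcal C$ be $\alpha$-stable with $\alpha>1$, and let $\mathcal D$ be optimal for $P$, with clusters $D_j$ and centers $d_j$. Put
$$e_i=\sum_j\int_{C_i\cap D_j}\big(|x-d_j|^2-|x-c_i|^2\big)\,dP.$$
Then $\sum e_i=0$, and $\sum a_ie_i\ge0$ on $[1,\alpha]^k$, so every $e_i$ is zero. Thus $\mathcal D$ with the centers $d_j$ attains the optimal risk of each such $P_a$, and $d_j$ must be the $P_a$-center of mass of $D_j$. Varying $a$ gives $\int_{C_i\cap D_j}(x-d_j)\,dP=0$ for all $i,j$. By (1),
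$$0=e_i=-\sum_jP(C_i\cap D_j)\,|d_j-c_i|^2.$$
Since the centers of an optimal clustering are distinct, $\mathcal D=\mathcal C$. The converse holds because a finite support has finitely many partitions, and their risks are continuous in $a$. □

By the theorem of [6], $k$-means on a finite support is therefore stable under resampling exactly when some clustering has $s>1$. Our main theorem describes large values of $s$.

In the three theorems below, $b\ge2$ is fixed and $A$ is a sufficiently large constant that depends only on $b$.

**Theorem 4.**

1. *Every $k$-clustering satisfies $s(\mathcal C)\le\theta(\mathcal C)$.*
2. *If $\mathcal C$ is $b$-balanced and $\theta(\mathcal C)\ge Ak$, then $\mathcal C$ is the unique optimal clustering, and $s(\mathcal C)\ge\theta(\mathcal C)/A$.*
3. *There is an absolute constant $c>0$ such that, for every $k$, some data set has a $1$-balanced $k$-clustering with $\theta\ge ck$ and $s\le1$.*

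Part 1 has a concrete meaning for every $\alpha$, with no threshold (Corollary 9). In a balanced $\alpha$-stable clustering, the mean absolute deviation of each cluster in each direction is $O(\Delta/\sqrt\alpha)$. Moreover, for $\eta\le1/4$, only an $O(\eta/\alpha)$ fraction of a cluster lies within $\eta\Delta$ of its bisector with any given other cluster.

The index also determines the number of components of a mixture.

**Theorem 5.** *Let $P_0$ be a mixture of $K$ log-concave densities on $\mathbb R^d$.*

1. *Let $k>K$, and suppose that $P$ and $P_0$ differ by at most $1/(10bk)$ on every intersection of $2k$ halfspaces. Then every $b$-balanced $k$-clustering of $P$ has $s<Ak$.*
2. *Suppose that $K\ge2$, that the mixing weights are within a factor $b/2$ of each other, and that the covariances of the components lie between $(\sigma^2/b)I$ and $\sigma^2I$. Suppose that the least distance $D$ between their means is at least $A\sqrt K\sigma$. Then the optimal $K$-clustering of $P_0$ is $b$-balanced and has $s\ge D^2/(A\sigma^2)\ge AK$.*

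*Under the hypotheses of part 2, $K$ is thus the largest $k$ for which $P_0$ has a $b$-balanced $k$-clustering with $s\ge Ak$.*

Part 1 needs no separation. By the Vapnik–Chervonenkis inequality, for each $k$ it applies with high probability to the empirical distribution of a sample of size at least a large multiple of $k^3d\log k$. Larger samples therefore do not make a superfluous cluster look stable.

The same threshold governs computation. Inputs are data sets with rational coordinates and weights, and both $k$ and $d$ are part of the input.

**Theorem 6.**

1. *There is a polynomial-time algorithm that outputs the optimal $k$-clustering exactly whenever that clustering is $b$-balanced and has $s\ge Ak$.*
2. *Let $0<\epsilon<1$. Unless NP = RP, no polynomial-time algorithm does so on all inputs whose optimal clustering is $2$-balanced and has $s\ge k^{1-\epsilon}$.*

## 4 Proof Outline

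**Step 1:** Making one cluster light makes its center cheap to move. This gives $s\le\theta$ (Lemma 7). From (2) we deduce that an outlying piece of a cluster is light, and that it is lighter still if it is close to a boundary (Lemma 8).

**Step 2:** The main difficulty is to pass from one moving center to $k$ moving centers without losing a factor $k$. As in the analysis of local search [14], we match the competing centers with those of $\mathcal C$. Surplus centers are charged to clusters left without a center. The interaction between two slightly moved centers is handled in one of two ways, according to the margin of the piece that they exchange (Lemma 10).

**Step 3:** Large contrast makes every cluster a polytope surrounded by an almost empty shell. A log-concave component allows this only around a polytope that holds most of its mass (Lemma 11). For separated mixtures we estimate the contrast directly (Lemma 12).

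**Step 4:** A filtering procedure locates the centers to within $\Delta/10$ (Lemmas 13 and 14). The boundary estimate of Step 1 then makes Lloyd's iteration a contraction (Lemma 15).

**Step 5:** We encode a circuit as a covering problem and replace each symbol by many copies. A wrong center then meets each true cluster in a tiny piece, so changing proportions hardly helps it (Lemmas 16 and 17).

## 5 The Technical Lemmas

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $b$, and never on $A$.

**Lemma 7 (Thinning One Cluster).** *Suppose that, for each $j$, the clustering $\mathcal C$ is optimal for $P_a$ with $a_j=1$ and $a_i=\alpha$ for $i\neq j$. Then $\theta(\mathcal C)\ge\alpha$.*

*Proof.* Let $Z$ consist of $z$ and the centers $c_i$, $i\ne j$. Then $\delta_i(Z)\le-\gamma_i(z)$ for $i\ne j$. Sending all of $C_j$ either to $z$ or to the center nearest to $c_j$ gives $\delta_j(Z)\le W_j\min(|z-c_j|^2,\Delta_j^2)$. So $\sum a_i\delta_i(Z)\ge0$ implies (2) with $\theta=\alpha$. □

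This proves Theorem 4(1). In Lemmas 8, 10, 11, 13, 14, 15 and Corollary 9, $\mathcal C$ is $b$-balanced with contrast $\theta>0$, and
$$w=\frac1{bk},\qquad g=\frac{2b\Delta^2}{k\theta}.$$
Adding (2) for the two indices of a closest pair of centers gives
$$\sum_{i=1}^k\gamma_i(z)\le g\quad\text{for all }z.\tag{3}$$
In particular $\Delta>0$, since otherwise all gains vanish and every cluster is a single atom. Taking $z=c_j$ in (2) shows that almost every point belongs to the cluster of a nearest center.

**Lemma 8 (Pieces of a Cluster).** *Consider a subset of $C_i$, or more generally a measure bounded by $P|_{C_i}$, with mass $\mu>0$ and center of mass $m$.*

1. *We have $\mu|m-c_i|^2\le g$.*
2. *Suppose $|m-c_i|\ge\Delta/5$. For $j\ne i$ put $r=|m-c_j|$ and $M=r^2-|m-c_i|^2$. Then $M\ge0$, $r\ge|c_i-c_j|/2$, and*
$$\mu\lesssim\frac1{k\theta},\qquad \mu r^2\lesssim\frac M{k\theta}.\tag{4}$$
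3. *The hypothesis of part 2 holds if all points of the piece are at least as close to $z$ as to $z'$, where $|z-c_i|\ge\Delta/2$ and $|z'-c_i|\le\Delta/10$.*

*Proof.* By (1), $\mu(|m-c_i|^2-|m-z|^2)\le\gamma_i(z)$ for every $z$. Taking $z=m$ and using (3) gives part 1.

In part 2 it follows that $\mu\le25g/\Delta^2=50b/(k\theta)$. Taking $z=c_j+t(m-c_j)$ and using (2), we get
$$\mu\big(2tr^2-t^2r^2-M\big)\le W_jt^2r^2/\theta .$$
The choice $t=\mu/(\mu+W_j/\theta)$ gives $\mu r^2\le M(\mu+W_j/\theta)$. This proves $M\ge0$ and (4). Since $|m-c_i|\le r$, also $2r\ge|c_i-c_j|$.

In part 3, convexity of halfspaces gives $|m-z|\le|m-z'|$. Hence $2|m-c_i|\ge\Delta/2-\Delta/10$. □

**Corollary 9 (Concentration and Thin Boundaries).** *For every vector $u$,*
$$\int_{C_i}|\langle x-c_i,u\rangle|\,dP\le2|u|\sqrt{gW_i}\lesssim |u|\,W_i\Delta/\sqrt\theta .$$
*For $\eta\le1/4$, the points of $C_i$ within $\eta\Delta$ of the bisector of $c_i$ and $c_j$ have mass $O(\eta W_i/\theta)$.*

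*Proof.* For the first claim apply Lemma 8(1) to the two parts of $C_i$ on which the inner product has constant sign. The set in the second claim has $|m-c_i|\ge\Delta/4$ and $M\le2\eta\Delta|c_i-c_j|\le8\eta r^2$, so (4) applies. □

**Lemma 10 (Exchange).** *Let $\theta\ge Ak$. For every nonempty set $Z$ of at most $k$ points there are numbers $L_i,G_i\ge0$ with*
$$\delta_i(Z)\ge L_i-G_i\qquad\text{and}\qquad\sum_iG_i\lesssim\frac1\theta\sum_iL_i .$$

*Proof.* The open balls of radius $\Delta/2$ about the centers are disjoint. We distinguish three kinds of indices.

- The index $i$ is *missed* if $\operatorname{dist}(c_i,Z)>\Delta/10$.
- It is *matched* if it is not missed and its ball contains exactly one point of $Z$. We write that point as $z_i=c_i+h_i$.
- Otherwise it is *crowded*, and its ball contains at least two points of $Z$.

Let $E$ be the set of points of $Z$ other than the $z_i$. With $n_0$ missed and $n_1$ crowded indices, $2n_1\le|E|\le n_0+n_1$. Hence $|E|\le2n_0$. Put
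$$U=n_0\Delta^2+\sum_{j\text{ matched}}|h_j|^2,$$
$$\Gamma_i=\sum_{z\in E}\gamma_i(z)+\sum_{\substack{j\text{ matched}\\ j\ne i}}\big(\gamma_i(c_j+h_j)+\gamma_i(c_j+2h_j)\big).$$
By (2) and (3), $\sum_i\Gamma_i\lesssim U/(k\theta)$.

Fix $i$ and divide $C_i$ into pieces $S_z$, $z\in Z$, according to the nearest point of $Z$. Let $\mu_z$ and $m_z$ be their masses and centers of mass. We ignore null pieces.

*Crowded indices.* Here $\delta_i(Z)\ge-\sum_{z\in Z}\gamma_i(z)\ge-\Gamma_i$.

*Missed indices.* We use $|m_z-z|^2\ge\frac12|z-c_i|^2-|m_z-c_i|^2$. By (1) and Lemma 8(1),
$$\delta_i(Z)\ge W_i\Delta^2/200-2kg\ge W_i\Delta^2/400 .$$

*Matched indices.* We have $\delta_i(Z)=W_i|h_i|^2-\sum_{z\ne z_i}\phi_z$, where
$$\phi_z=\mu_z\big(|m_z-c_i|^2-|m_z-z|^2\big)+\int_{S_z}\big(|h_i|^2-2\langle x-c_i,h_i\rangle\big)\,dP.\tag{5}$$
By Lemma 8(3), the bounds (4) apply to each of these pieces. For $z=z_j$ let $r$ and $M$ refer to the index $j$, and call the piece *wide* if $M\ge4|h_j|^2$.

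For a wide piece, with mass $\mu$ and center of mass $m$, expansion gives
$$|m-c_i|^2-|m-z_j|^2=\tfrac12\big(|m-c_i|^2-|m-c_j-2h_j|^2\big)-\tfrac12M+|h_j|^2 .$$
The integral in (5) is at most $3\mu r|h_i|$, because $|h_i|\le r$ and $|m-c_i|\le r$. Hence
$$\phi_{z_j}\le\tfrac12\gamma_i(c_j+2h_j)-\tfrac14\mu M+3\mu r|h_i| .$$
By (4), $\mu M\gtrsim k\theta(\mu r)^2$. Maximizing over $\mu r$ bounds the last two terms together by $O(|h_i|^2/(k\theta))$. Summed over the wide pieces, this is at most $W_i|h_i|^2/8$.

Let $S$ be the union of the remaining pieces $S_z$, $z\ne z_i$. By (4), such a piece has mass $O(1/(k\theta))$ in all cases, and mass $O(|h_j|^2/(k\theta\Delta^2))$ if $z=z_j$. Therefore
$$P(S)\le W_i/8\qquad\text{and}\qquad P(S)\lesssim U/(k\theta\Delta^2).$$
For each of these pieces the first term of (5) is at most $\gamma_i(z)$. We bound their integrals jointly, by applying Lemma 8(1) to $S$. Their sum is at most
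$$P(S)|h_i|^2+2|h_i|\sqrt{gP(S)}\le\frac38W_i|h_i|^2+\frac{4gP(S)}{W_i}=\frac38W_i|h_i|^2+O\Big(\frac U{k\theta^2}\Big).$$
Altogether,
$$\delta_i(Z)\ge\tfrac12W_i|h_i|^2-\Gamma_i-O\big(U/(k\theta^2)\big).$$

Let $L_i$ be $0$, $W_i\Delta^2/400$ and $W_i|h_i|^2/2$ in the three cases, and let $G_i=\Gamma_i+O(U/(k\theta^2))$. Then $\sum L_i\gtrsim U/k$. Since $\theta\ge k$, we also have $\sum G_i\lesssim U/(k\theta)$. □

For $a\in[1,\alpha]^k$ the lemma gives $\sum a_i\delta_i(Z)\ge\sum L_i-\alpha\sum G_i$. This is non-negative when $\alpha$ is a small constant multiple of $\theta$, so $s(\mathcal C)\gtrsim\theta$. Together with Observation 3, this proves Theorem 4(2).

We turn to mixtures. We use an inequality of Lovász and Simonovits [17], in the form given by Guédon [13]. If $\nu$ is a log-concave probability distribution, $B$ is a centrally symmetric convex set, and $B'$ is its dilate by a factor $t\ge1$ about its center, then
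$$1-\nu(B')\le(1-\nu(B))^{(t+1)/2}.\tag{6}$$

**Lemma 11 (No Superfluous Clusters).** *Under the hypotheses of Theorem 5(1), $\theta<Ak$.*

*Proof.* Suppose $\theta\ge Ak$. Let $u_{ij}$ be the unit vector from $c_i$ towards $c_j$, and put
$$B_i=\{x:\ |\langle x-c_i,u_{ij}\rangle|\le\Delta/7\text{ for all }j\ne i\}.$$
Its threefold dilate $B_i'$ lies in the interior of the Voronoi cell of $c_i$. So these sets are disjoint, and $B'_i\subseteq C_i$ up to a $P$-null set. By Lemma 8(1),
$$P(C_i\setminus B_i)\le2k\cdot49g/\Delta^2\le w/100.$$
Hence $P(B_i)\ge0.99w$ and $P(B_i'\setminus B_i)\le0.01w$.

A component of $P_0$ gives probability above $1/2$ to at most one $B_i$. Since $k>K$, there is an $i$ with $\nu(B_i)\le1/2$ for every component $\nu$. By (6), $\nu(B_i')\ge2\nu(B_i)-\nu(B_i)^2\ge\frac32\nu(B_i)$. Thus $P_0(B_i')\ge\frac32P_0(B_i)$. As $P$ and $P_0$ differ by at most $w/10$ on both sets,
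$$P(B'_i\setminus B_i)\ge\tfrac12P(B_i)-\tfrac14w>0.01w,$$
a contradiction. □

**Lemma 12 (Separated Mixtures).** *Under the hypotheses of Theorem 5(2), $P_0$ has a $b$-balanced $K$-clustering with $\theta\gtrsim D^2/\sigma^2$.*

*Proof.* Write $P=P_0=\sum_l\pi_l\nu_l$, and let $m_l$ be the mean of $\nu_l$. Marginals of log-concave densities are log-concave. An isotropic log-concave density in dimension at most three is bounded by $Ce^{-c|y|}$ with absolute constants [15]. So if $\Pi$ is an orthogonal projection of rank $p\le3$ and $x\sim\nu_l$, then $y=\Pi(x-m_l)$ has density $O(\sigma^{-p}e^{-c|y|/\sigma})$. With $\varepsilon=e^{-cD/(8\sigma)}$ it follows that
$$\int_{|y|\ge D/4}(\sigma^2+|y|^2)\,d\nu_l\lesssim\varepsilon\sigma^2.\tag{7}$$
Since $D/\sigma\ge A\sqrt K$, the number $K^2\varepsilon D^2/\sigma^2$ is as small as we wish.

*The clustering.* Take any points $z_i$ with $|z_i-m_i|\le\sigma$, and let $V_i$ be their Voronoi cells. Let $l\ne i$ and $x\in V_i$, and let the range of $\Pi$ contain $z_i-z_l$. Then $|y|\ge|z_i-z_l|/2-\sigma\ge|z_i-z_l|/3$, so
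$$|y|\ge D/4\qquad\text{and}\qquad|\Pi(x-z_i)|\le5|y|.\tag{8}$$
By (7) and (8), every unit vector $u$ satisfies
$$\int_{V_i}\big(\sigma^2+\langle x-z_i,u\rangle^2+\langle x-m_l,u\rangle^2\big)\,d\nu_l\lesssim\varepsilon\sigma^2\qquad(l\neq i).\tag{9}$$
Hence $P(V_i)=\pi_i+O(K\varepsilon)$ and $|\int_{V_i}(x-m_i)\,dP|\lesssim K\varepsilon\sigma$. The center of mass of $V_i$ is therefore again within $\sigma$ of $m_i$. It depends continuously on $z_1,\dots,z_K$. Brouwer's theorem gives a Voronoi partition $\mathcal C$ whose generating points are its centers $c_i$. It is $b$-balanced, and $|\Delta-D|\le2\sigma$.

*Distant test points.* If $z=c_i+\rho u$ with $|u|=1$ and $\rho\geq0$, the integrand of $\gamma_i(z)$ is at most $\langle x-c_i,u\rangle^2$. It vanishes unless $\langle x-c_i,u\rangle\ge\rho/2$. By (9), $\gamma_i(z)\lesssim\sigma^2/K$ always. By (7) and (9), $\gamma_i(z)\lesssim\varepsilon\sigma^2$ if $\rho\ge\Delta/2$, which holds for all but at most one $i$. Thus $\sum_i\gamma_i(z)\lesssim\sigma^2/K$. This gives (2) with $\theta\gtrsim D^2/\sigma^2$ whenever $|z-c_j|\ge\Delta/10$.

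*Nearby test points.* Let $z=c_j+h$ with $|h|\le\Delta/10$. Fix $i\ne j$ and any component $l$, and let $\Pi$ project onto the span of $h$, $c_j-c_i$ and $c_l-c_i$. Consider $x\in C_i$ at which the integrand of $\gamma_i(z)$ is positive. Then $|\Pi(x-z)|<|\Pi(x-c_i)|$, and so $|\Pi(x-c_i)|\ge0.45\Delta$. Consequently (8), with $z_i=c_i$, holds also for $l=i$. In all cases $|\Pi(x-c_j)|\le6|y|$.

Let $H$ be the bisector of $c_i$ and $c_j$. The integrand equals
$$2\langle x-c_j,h\rangle-|h|^2-2|c_i-c_j|\operatorname{dist}(x,H).$$
So it is at most $12|y||h|$, and $\operatorname{dist}(x,H)\le6|y||h|/\Delta$. In a shell $\rho\le|y|\le2\rho$, the relevant values of $y$ thus fill a volume $O(\rho^p|h|/\Delta)$. They contribute
$$O\big((\rho/\sigma)^p(\rho/\Delta)\,e^{-c\rho/\sigma}|h|^2\big).$$
Summing over $\rho=D/4,D/2,D,\dots$ and averaging over $l$ gives $\gamma_i(z)\lesssim\varepsilon|h|^2$. Therefore
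$$\sum_{i\ne j}\gamma_i(z)\lesssim K\varepsilon|h|^2\lesssim(\sigma^2/D^2)\,W_j|h|^2.\qquad\square$$

Theorem 5 follows from Lemmas 11 and 12, together with $s\le\theta$ and the bound $s\gtrsim\theta$ proved after Lemma 10.

In the next three lemmas $P$ is supported on $n$ points and $\theta\ge Ak$. Lemma 8(1) is a resilience condition in the sense of Steinhardt, Charikar and Valiant, and Lemma 13 follows their construction of a core [20]. Lemma 14 adapts the SIFT filter of Diakonikolas et al. [11].

**Lemma 13 (Cores).** *For each $i$ there is a function $\varphi_i:C_i\to[0,1]$ with*
$$\int_{C_i}\varphi_i\,dP\ge W_i/2,\qquad\int_{C_i}\varphi_i(x)\,(x-c_i)(x-c_i)^T\,dP\preceq26g\,I .$$

*Proof.* Write $\xi=x-c_i$, and let $Y\succeq0$ have trace one. Averaging the first inequality of Corollary 9 over $u\sim N(0,Y)$ gives $\int_{C_i}(\xi^TY\xi)^{1/2}\,dP\le\sqrt{2\pi gW_i}$. By Markov's inequality, $\xi^TY\xi\le8\pi g/W_i$ on at least half of the mass of $C_i$. The indicator $\varphi$ of that set satisfies $\int\varphi\,\xi^TY\xi\,dP\le26g$. This integral is bilinear in $(\varphi,Y)$, and both range over compact convex sets. By the minimax theorem, one $\varphi$ serves all $Y$. □

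**Lemma 14 (Initialization).** *In polynomial time one can find $k$ points that, suitably numbered, satisfy $|z_i-c_i|\le\Delta/10$.*

*Proof.* Let $t=\lceil10/w\rceil$. We describe a procedure with a parameter $\rho>0$, and put $\lambda=w\rho^2/4$. Call $\rho$ *safe* if $52gt\le\lambda$. Since $gt/w\lesssim k\Delta^2/\theta$, every $\rho\ge\Delta/400$ is safe.

*The filter.* Start with the measure $v=P$. In each round let $\Sigma=\int xx^T\,dv$. An approximate eigendecomposition yields, in polynomial time, a rational subspace $F$ of dimension at most $t$ with one of two properties:

- (I) $\dim F=t$, and $u^T\Sigma u\ge\lambda|u|^2/2$ on $F$;
- (II) $u^T\Sigma u\le\lambda|u|^2$ on $F^\perp$.

In case (II) stop. In case (I) put
$$\tau(x)=\max_{0\ne u\in F}\frac{\langle u,x\rangle^2}{u^T\Sigma u}.$$
Multiply the weight of each point $x$ by $1-\tau(x)/\tau_{\max}$, where $\tau_{\max}$ is the maximum over the support of $v$. Then round the weights down to multiples of $w/(100n^2)$. Each such round removes a point, so there are at most $n$ of them.

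Assume that $\rho$ is safe. Let $\nu=\varphi_i\,v|_{C_i}$ have mass $\mu$ and center of mass $m$. Then $\mu\,mm^T\preceq\Sigma$ and $\int(x-m)(x-m)^Td\nu\preceq26gI$. In case (I), $\tau$ is a quadratic form of trace at most $2t/\lambda$, and $\int\tau\,dv=t$. On the other hand,
$$\int\tau\,d\nu=\mu\,\tau(m)+\int\tau(x-m)\,d\nu\le1+52gt/\lambda\le2 .$$
Apart from rounding, $\nu$ therefore loses at most $2/t$ times the mass that $v$ loses. At the end $\mu\ge w/2-2/t-w/100\ge w/4$.

Let $\Pi$ project onto the final $F$. By (II), $|m-\Pi m|\le\rho$. By Lemma 8(1), $|m-c_i|\le\rho$. Hence $|c_i-\Pi c_i|\le2\rho$. Also $\int|\Pi(x-c_i)|^2d\nu\le26gt\le w\rho^2/8$, so more than $w/8$ of the mass of $P$ projects to within $2\rho$ of $\Pi c_i$.

*Dense points.* Call a projected data point $y$ *dense* if $P\{x:|\Pi x-y|\le4\rho\}>w/8$. By the last paragraph, each $c_i$ has a dense point within $4\rho$. If $y$ is farther than $5\rho$ from every $\Pi c_i$, then Lemma 8(1) bounds the mass in question by $kg/\rho^2<w/8$. So each dense point is within $7\rho$ of some $c_i$.

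Select a maximal set of dense points with pairwise distances above $100\rho$. They lie near distinct centers, so there are at most $k$ of them. If there are $k$, then $\Delta\ge86\rho$ and they are as required. If $\rho\le\Delta/200$, maximality ensures that there are $k$.

Start with $\rho$ equal to an upper bound on the diameter of the data, and halve it until $k$ points are selected. This happens after polynomially many trials, all with $\rho\ge\Delta/400$ and hence all safe. □

Lloyd's iteration assigns each point to a nearest $z_i$, and then replaces each $z_i$ by the center of mass of its cell.

**Lemma 15 (Contraction).** *Started from the points of Lemma 14, Lloyd's iteration reaches $\mathcal C$ in $O(\log(1/p_{\min}))$ steps, where $p_{\min}$ is the least weight of a data point.*

*Proof.* Let $h=\max_i|z_i-c_i|\le\Delta/10$. Consider the piece of $C_i$ assigned to $z_j$, $j\ne i$, in the notation of Lemma 8. Then
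$$r^2-2rh\le|m-z_j|^2\le|m-z_i|^2\le|m-c_i|^2+3rh .$$
So $M\le5rh$, and (4) gives
$$\mu|m-c_i|\le\mu r\lesssim h/(k\theta).\tag{10}$$
The cell of $z_j$ arises from $C_j$ by adding and removing fewer than $2k$ such pieces. By (4) its mass is at least $W_j/2$. By (10) the integral of $x-c_j$ over it has norm $O(h/\theta)$. The new value of $h$ is thus $O(kh/\theta)\le h/2$.

A nonempty piece has $\mu r\ge p_{\min}\Delta/2$. After $O(\log(1/p_{\min}))$ halvings, (10) leaves no such piece. □

Since $s\le\theta$, this proves Theorem 6(1).

The two negative results use one construction, which elaborates the embedding of vertex cover in [3]. Consider a family of *constraints* $\kappa$, each a set of at most four *symbols*, with weights $\omega_\kappa>0$. Assume that the constraints containing any given symbol have total weight in $[1/2,1]$. Assume also that a set $J$ of symbols meets every constraint exactly once.

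Fix $N\ge2$. For each symbol $e$ take unit vectors $f_{e,1},\dots,f_{e,N}$ forming a regular simplex centered at the origin, using orthogonal subspaces for different symbols. After a common rescaling, their coordinates can be taken rational. A pair $o=(e,i)$ is a *tag*. Vectors of distinct tags have non-positive inner products.

For each $\kappa$, spread mass $N\omega_\kappa$ uniformly over the points $\sum_{e\in\kappa}f_{e,i_e}$, where each $i_e$ ranges over $\{1,\dots,N\}$. Such a point *carries* the tags $(e,i_e)$. Call the resulting measure $P$. We do not normalize it, since scaling affects neither $s$ nor $\theta$.

The carriers of a tag $o$ have mass in $[1/2,1]$ and center of mass $f_o$. The common carriers of two tags have mass at most $1/N$. Call a tag *planted* if its symbol is in $J$. The sets $C_o$ of carriers of the planted tags form a $2$-balanced clustering $\mathcal C$ with $k=|J|N$.

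Let $Q=P_a$ with $a\in[1,\alpha]^k$, and let $\beta=\alpha/N$. For a set $T$ with $Q$-center of mass $m_T$, put $\Phi(T)=Q(T)(|m_T|^2-1)$. Every partition $\mathcal D$ satisfies
$$R(Q,\mathcal C)-R(Q,\mathcal D)=\sum_{T\in\mathcal D}\Phi(T).\tag{11}$$
If some tag is carried by at least $8/9$ of the $Q$-mass of $T$, choose one such tag as the *label* of $T$. A point of $T$ is *stray* if it does not carry the label. If $T$ has no label, all its points are stray. Let $X(T)$ be the $Q$-mass of the stray points.

**Lemma 16 (Single Cells).** *Every set $T$ of positive mass satisfies $\Phi(T)\le O(\beta)-X(T)/20$, with an absolute constant. If the label of $T$ is a planted tag $o$, then $\Phi(T)\le24\beta P(C_o\setminus T)-X(T)$.*

*Proof.* Suppose first that $T$ has no label. If $Q(T)<10^6\beta$, the claim follows from $|m_T|^2\le4$. Otherwise let $p_o$ be the fraction of $Q(T)$ that carries $o$. Then $\sum p_o\le4$, and any two tags share a fraction at most $10^{-6}$. By inclusion–exclusion the hundred largest $p_o$ sum to at most $1.01$, so each of the others is at most $0.0101$. Therefore
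$$|m_T|^2\le\sum_op_o^2\le\tfrac89\cdot1.01+4\cdot0.0101<0.95 .$$

Now let $T$ have the label $o$. Let $T'$ be the set of its carriers in $T$, and let $q=X(T)/Q(T)\le1/9$. Write
$$m_T=(1-q)f_o+\frac v{Q(T)}+qy,\qquad v=\int_{T'}(x-f_o)\,dQ,$$
where $y$ is the center of mass of the stray points, or $0$ if there are none. We have $\langle v,f_o\rangle=0$, $\langle y,f_o\rangle\le0$ and $|y|\le2$. Hence $|m_T|^2\le(1-q)^2+8q^2+2|v|^2/Q(T)^2$, which gives
$$\Phi(T)\le2|v|^2/Q(T)-X(T).$$

For any set $S$ of carriers of $o$, the vector $\int_S(x-f_o)\,dQ$ is a combination of the vectors $f_{o'}$, with coefficients in $[0,\beta]$ that sum to at most $3Q(S)$. Its squared norm is thus at most $3\beta Q(S)$. Taking $S=T'$ proves the first claim.

If $o$ is planted, then $Q$ is a multiple of $P$ on $C_o$, so $S=C_o\setminus T$ yields the vector $-v$. Consequently
$$\frac{|v|^2}{Q(T)}\le3\beta\min\Big(1,\frac{P(C_o\setminus T)}{P(T')}\Big)\le6\beta\,\frac{P(C_o\setminus T)}{P(C_o)}\le12\beta P(C_o\setminus T).\qquad\square$$

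*Proof of Theorem 4(3).* Take a single constraint $\{e,e'\}$ of weight one, with $J=\{e\}$, $N=k$ and $\alpha=1$. All clusters have mass one. The choice $J=\{e'\}$ gives another clustering of the same risk, so $s(\mathcal C)\le1$ by Observation 3.

Given $z$, let $T$ be the set of points that are closer to $z$ than to their own center. If $T$ is nonempty, then $\sum_i\gamma_i(z)\le\Phi(T)=O(1/k)$. If $|z-c_j|\le1/2$, then $\gamma_i(z)=0$ for $i\neq j$, because the points of $C_i$ are at distance $1$ from $c_i$ and at least $\sqrt3$ from $c_j$. Hence (2) holds with $\theta=ck$ for an absolute constant $c>0$. □

Finally, consider a circuit of two-input NAND gates with exactly one satisfying assignment. Each wire $u$ gets a *group* of two symbols, $(u,0)$ and $(u,1)$. Each gate gets a group of four symbols, the rows of its truth table. Let $V$ be the number of groups. Every group is a constraint of weight $1/2$. We add at most $7V$ further constraints, of weight $1/(14V)$ each:

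- the singleton $\{(\text{output wire},1)\}$;
- for each gate, each of its three terminals and each bit $\xi$, the set consisting of the rows that give this terminal the value $\xi$ and the symbol $(u,1-\xi)$, where $u$ is the wire at the terminal.

A set of at most $V$ symbols that meets all constraints contains one symbol from each group, and these describe an accepting computation. So there is exactly one such set $J$, and it meets each constraint exactly once. The data set $P$ and the number $k=VN$ can be computed without knowing $J$.

**Lemma 17 (The Planted Clustering is Stable).** *There is an absolute constant $c>0$ such that $\mathcal C$ is $\alpha$-stable whenever $1\le\alpha\le cN/V^6$.*

*Proof.* Let $\mathcal D$ be a partition into at most $k$ cells, and let $X$ be its total stray mass. Let $t$ be the number of planted tags that label no cell. For each other planted tag $o$ choose one cell $T_o$ with that label. At most $t$ cells are not chosen.

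A point of $C_o\setminus T_o$ is either stray or carries the label of a cell that was not chosen. Hence $\sum_oP(C_o\setminus T_o)\le X+t$. By Lemma 16,
$$\sum_{T\in\mathcal D}\Phi(T)\le O(\beta)(X+t)-X/20.\tag{12}$$

*Claim:* $t=O(V^6X)$.

*Proof of the Claim:* Let $y_e$ be the fraction of the tags of the symbol $e$ that occur as labels. Then $\sum_ey_e\le V$, and $\tau=\sum_{e\in J}(1-y_e)$ equals $t/N$. Points that carry no label are stray, so
$$X\ge\frac N{14V}\,F,\qquad\text{where } F=\sum_\kappa\prod_{e\in\kappa}(1-y_e).$$
Put $\eta=1/(3V)$. If some constraint has $1-y_e\ge\eta$ for all its symbols, then $F\ge\eta^4\ge\tau/(81V^5)$.

Otherwise the set $\{e:y_e>1-\eta\}$ meets every constraint. It has at most $V/(1-\eta)<V+1$ elements, so it is $J$. Then $\sum_{e\notin J}y_e\le\tau\le V\eta<1/2$. The group of each $e\in J$ therefore contributes at least $(1-y_e)/2$ to $F$, and $F\ge\tau/2$. In both cases the claim follows.

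By the claim, the right side of (12) is non-positive once $\beta\le c/V^6$. By (11), $\mathcal C$ is optimal for $Q$. □

*Proof of Theorem 6(2).* Take $N=V^p$ with $p=\lceil8/\epsilon\rceil$. The data set has polynomial size, and $k=V^{p+1}$. For large $V$, Lemma 17 gives $s(\mathcal C)\ge cV^{p-6}\ge k^{1-\epsilon}$. By Observation 3, $\mathcal C$ is the only optimal clustering, and its centers reveal the satisfying assignment. Valiant and Vazirani [21] proved that NP = RP if one can, in polynomial time, satisfy every circuit that has exactly one satisfying assignment. □

## 6 Conclusions and Discussion

The negative verdict of [6], [8] is tied to the vanishing size of sampling fluctuations. Once the proportions of balanced clusters may change by a large factor, stability of the same $k$-means objective reflects the geometry of the data. It implies concentration and thin boundaries, and above a threshold of order $k$ it is equivalent to large contrast. It then identifies the number of components of the mixtures in Theorem 5 and permits exact optimization.

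The test needs only $k$ reweightings. By Lemma 7 and Theorem 4, if a balanced clustering stays optimal when each cluster in turn is thinned by a factor $\alpha\ge Ak$, then it is $(\alpha/A)$-stable.

The results have limits. The constants depend on the balance $b$. Theorem 6 finds a stable clustering when one exists, but does not certify its stability, and it leaves open the range between $k^{1-\epsilon}$ and $Ak$. Exact optimality is sensitive to a few points near a boundary, and Theorem 5(2), unlike Theorem 5(1), is proved only for the mixture itself and not for samples from it. A version of Theorem 4 that tolerates a small fraction of reassigned points would be a natural next step, as would an extension to other clustering objectives.
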